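# ON SHRINKAGE M-ESTIMATORS OF LOCATION WITH A PRESCRIBED GROSS-ERROR SENSITIVITY

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: Asymptotic admissibility; bounded influence; critical dimension; information inequality; James-Stein rule; local alternatives; spatial median.*

## ABSTRACT

In the $p$-variate normal location model with identity covariance matrix and squared error loss, we ask whether an optimal bounded-influence M-estimator can be improved in local asymptotic risk without raising its gross-error sensitivity. Sensitivity is measured through the mean, or the root mean square, of the sensitivity curve. The usual shrinkage M-estimators cannot do this. Among all estimators, it can be done if and only if $p\ge3$ for Huber's estimators, and if and only if $p\ge2$ for the spatial median (Euclidean sensitivity). For the coordinatewise median (coordinatewise sensitivity) it can be done in no dimension. The best rate and constant of the gain far from the pivot are found. For Euclidean sensitivity, a corrected James-Stein rule meets the sensitivity bound and keeps a proportion of the James-Stein gain that tends to one as $p\to\infty$.

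## 1. INTRODUCTION

In three or more dimensions the mean of a normal sample is dominated by rules that pull it towards a pivot [Stein (1956), James and Stein (1961)]. Saleh and Sen (1984) carried this improvement over to M-estimators with bounded scores, under local alternatives and for a large class of distributions; linear models are treated in Sen and Saleh (1987). Scores are bounded in order to limit the effect of a single observation. These studies concern the risk, and they do not examine whether that limit survives the shrinkage.

For regular, asymptotically linear estimators, the least variance compatible with a given *gross-error sensitivity* is known. At the normal model it is attained by Huber's estimators and, at the smallest possible sensitivity, by medians [Hampel (1974), Hampel et al. (1986), Rieder (1994)]. Shrinkage estimators are not regular, so this theory does not cover them. Iverson et al. (2026) bound the empirical sensitivity of arbitrary accurate estimators of a normal mean from below, but only up to constant factors, which is too coarse to detect a Stein effect. Our purpose is to decide when Hampel's optimum is admissible under its own constraint. To our knowledge this has not been settled before.

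Let
$$X_i=\theta+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $Z,Z_1,Z_2,\dots$ are independent with the standard normal law $\Phi$ on $\mathbb R^p$. An estimator $\delta_n$ is a Borel function symmetric in the observations. The pivot is $0$. We write $\theta=n^{-1/2}\lambda$ and consider the risk
$$\rho_n(\lambda)=nE\|\delta_n-\theta\|^2 .\tag{1.2}$$

For this model we show that the rules of Saleh and Sen cannot improve the risk and retain the sensitivity. Other rules can, and the critical dimension is $3$, $2$ or $\infty$ according as the M-estimator is of Huber's type, the spatial median, or the coordinatewise median. Each is judged in the norm for which it is optimal. For the spatial median the best gain decays like $\|\lambda\|^{-2p/(p+2)}$, more slowly than the familiar $\|\lambda\|^{-2}$. Critical dimension two is known for other families and losses [Clevenson and Zidek (1975), Berger (1980)]. Here it occurs for a normal mean under ordinary quadratic loss, and is caused by the robustness constraint.

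The lower bounds combine Hampel's Lagrangian argument with the information inequality method of Hodges and Lehmann (1951) and Stein (1956). Section 2 contains the definitions and three shrinkage rules, Section 3 the theorems and their proofs, and Section 4 comments on their scope.

## 2. THE PROPOSED ESTIMATORS

We begin with the scores. Throughout, $\|\cdot\|$ is the Euclidean (for matrices, the Frobenius) norm, $\nabla$ denotes a Jacobian matrix, and $u=z/\|z\|$, with $u=0$ at $z=0$. Sensitivity is measured in a norm $|\cdot|$, which is either the Euclidean norm or the maximum norm. Accordingly, let $\gamma_0=p/E\|Z\|$ or $\gamma_0=(\pi/2)^{1/2}$. Fix $\gamma\in[\gamma_0,\infty)$ and let $\Pi$ be the Euclidean projection onto $\{v:|v|\le\gamma\}$.

If $\gamma>\gamma_0$ (the *Huber case*), put
$$\psi(z)=\Pi(a_*z),\quad\text{with } a_*>0 \text{ determined by } E\psi(Z)Z'=I .\tag{2.1}$$
If $\gamma=\gamma_0$, put, for the two norms respectively,
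$$\psi(z)=\gamma u\quad\text{or}\quad\psi(z)=\gamma(\operatorname{sign}z_1,\dots,\operatorname{sign}z_p)' .\tag{2.2}$$
These give the *spatial median* and the *coordinatewise median*, and again $E\psi(Z)Z'=I$. The maximum norm yields coordinatewise M-estimators of the kind studied by Saleh and Sen. In every case the M-estimator $\hat\theta_n$ has the classical expansion
$$n^{1/2}(\hat\theta_n-\theta)=n^{-1/2}\sum_i\psi(Z_i)+o_P(1).\tag{2.3}$$
Its gross-error sensitivity is $\sup|\psi|=\gamma$, its asymptotic covariance matrix has the form $\sigma^2I$, and its asymptotic risk is $V=p\sigma^2=E\|\psi(Z)\|^2$.

For an arbitrary estimator, define the centred sensitivity curve
$$S_n(z)=n\Big\{\delta_n(\theta+z,X_2,\dots,X_n)-\int\delta_n(\theta+v,X_2,\dots,X_n)\,d\Phi(v)\Big\}.\tag{2.4}$$
Its mean $I_n(z)=ES_n(z)$ is the influence function of the functional $F\mapsto E_F\delta_n$. Let
$$\gamma_n(\lambda)=\sup_z|I_n(z)|\ \le\ \gamma_n^*(\lambda)=\sup_z\{E|S_n(z)|^2\}^{1/2},\tag{2.5}$$
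both being infinite if an expectation fails to exist. We call $\{\delta_n\}$ a *competitor* if, for every compact set $\Lambda$,
$$\limsup_n\sup_{\lambda\in\Lambda}\rho_n(\lambda)\le V,\qquad\limsup_n\sup_{\lambda\in\Lambda}\gamma_n(\lambda)\le\gamma .\tag{2.6}$$
It is a *strong competitor* if (2.6) holds with $\Lambda=\mathbb R^p$ and with $\gamma_n^*$ in place of $\gamma_n$. Its *gain* is
$$D(\lambda)=V-\limsup_n\rho_n(\lambda)\ge0 .\tag{2.7}$$
Our impossibility results hold for all competitors, and our examples are strong competitors.

The examples have a common form. A *rule* is a triple $\zeta(z),\,g(y),\,\eta_y(z)$ of $\mathbb R^p$-valued Borel functions of $y,z\in\mathbb R^p$ such that:

(i) $\zeta$ and $\eta_y$ are bounded and odd in $z$, with $E\zeta(Z)Z'=I$ and $E\eta_y(Z)Z'=0$;

(ii) $g$ and $\eta$ are infinitely differentiable in $y$, and they and each of their $y$-derivatives are bounded uniformly in $(y,z)$;

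(iii) the family $\{\eta_y\}$ is relatively compact in $L^2(\Phi)$.

Let $T_n^0$ be the vector of coordinatewise order statistics of rank $\lceil n/2\rceil$. The rule defines
$$T_n=T_n^0+\frac1n\sum_i\zeta(X_i-T_n^0),\qquad Y_n=n^{1/2}T_n,$$
$$\delta_n=T_n+n^{-1/2}g(Y_n)+\frac1n\sum_i\eta_{Y_n}(X_i-T_n^0).\tag{2.8}$$
In (2.8), each score $f=\zeta,\eta_y$ is to be replaced by its smoothed version $e^{\varepsilon}P_\varepsilon f$, where
$$P_\varepsilon f(z)=Ef\big(e^{-\varepsilon}z+(1-e^{-2\varepsilon})^{1/2}Z\big)\tag{2.9}$$
and $\varepsilon=\varepsilon_n\downarrow0$ sufficiently slowly. The rule $(\psi,0,0)$ gives a one-step version of $\hat\theta_n$.

Below, $\ell=\ell(y)=(R^2+\|y\|^2)^{1/2}$ for a large constant $R\ge1$. The matrix $\nabla g$ will be symmetric, and $K=K(y)=\nabla g-p^{-1}(\operatorname{div}g)I$ is its traceless part.

**Rule I** (Huber case, either norm, $p\ge3$). Let $\zeta(z)$ be $z$ times a smooth radial function supported in $\|z\|\le\gamma/(2a_*)$, normalized as in (i). Put
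$$g(y)=-a_*(p-2)\,y/\ell^2,\qquad\eta_y=\psi-\zeta .\tag{2.10}$$
This adds a Stein term to the one-step Huber estimator. The term is computed from a redescending estimator, which ignores the observations whose Huber influence is near its bound.

**Rule II** (Euclidean norm, any $\gamma\ge\gamma_0$, $p\ge3$). Let $p_0=p+18$, $x=\|y\|^2/\sigma^2$, and
$$m(x)=\tfrac12\big[x+p_0+\{(x-p_0)^2+4p_0\}^{1/2}\big],\qquad w=(p-2)/m(x).$$
Put
$$\zeta=\psi,\qquad g(y)=-wy,\qquad\eta_y(z)=\frac{\|\psi(z)\|}{p}\{2Ku-(p+2)(u'Ku)u\}.\tag{2.11}$$
This is a smooth positive-part James-Stein rule with a correction based on the directional skewness of the residuals.

**Rule III** (spatial median, $p\ge2$). Define
$$\alpha=\frac p{p+2},\qquad N=p-1-\alpha=\frac{p^2-2}{p+2},\qquad M=(2\pi)^{-p/2}\int(\gamma-\|z\|)_+^2\,dz,$$
$$a_0=\Big(\frac{pM}{2N^2}\Big)^{1/(p+2)},\qquad\kappa=a_0^2N^2+Ma_0^{-p}.\tag{2.12}$$
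Let $h(z)=h_0(\|z\|)u$ be smooth, with $0\le h_0\le\gamma$ and $h_0=\gamma$ outside a bounded set, and let $c>0$. We shall take $h$ close to $\Pi$ and $c$ close to $a_0N$. Choose a bounded radial function $\chi$ of compact support with $E\chi(Z)\|Z\|^4=p+2$, and any $\zeta$ as in (i). Put $a(y)=a_0\ell^{1-\alpha}$ and
$$g(y)=-c\,y\,\ell^{-1-\alpha},\qquad\eta_y=\varphi_y-\{I+\nabla g(y)\}\zeta,$$
$$\varphi_y(z)=\{1-s(y)\}\,h(a(y)z)+\chi(z)\{\|z\|^2Kz-(z'Kz)z\},\tag{2.13}$$
where $s(y)$ is defined by
$$\{1-s(y)\}\,E[Z'h(a(y)Z)]=p+\operatorname{div}g(y).\tag{2.14}$$
Here shrinkage makes room for replacing the spatial sign by a Huber-like score, whose linear part narrows as the estimate moves away from the pivot.

## 3. ASYMPTOTIC RISK AND ADMISSIBILITY RESULTS

All statements refer to the model (1.1) and the scores (2.1)–(2.2).

**Theorem 1.** *There is a strong competitor with $D(\lambda)>0$ for every $\lambda$*

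*(a) in the Huber case, for either norm, if $p\ge3$;*

*(b) for the spatial median, if $p\ge2$.*

*In all remaining cases, including the coordinatewise median for every $p$, each competitor satisfies $\rho_n(\lambda)\to V$ for every $\lambda$.*

In the Huber case we extend the notation (2.12) by setting $\alpha=1$, $N=p-2$, $M=0$ and $a_0=a_*$, so that $\kappa=a_*^2(p-2)^2$.

**Theorem 2.** *In cases (a) and (b), every competitor satisfies*
$$\liminf_{\|\lambda\|\to\infty}\|\lambda\|^{2\alpha}D(\lambda)\le\kappa .\tag{3.1}$$
*For each $\kappa'\in(0,\kappa)$ there are a strong competitor and a constant $R_1$ such that*
$$D(\lambda)\ge\kappa'(R_1^2+\|\lambda\|^2)^{-\alpha}\quad\text{for all }\lambda .\tag{3.2}$$
*In case (a) one may take $\kappa'=\kappa$.*

**Theorem 3.** *For the Euclidean norm, $\gamma\ge\gamma_0$ and $p\ge3$, Rule II gives a strong competitor. With $\Delta=\|\lambda\|^2/\sigma^2$,*
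$$D(\lambda)\ge\Big(1-\frac8{p(p+18)}\Big)\frac{\sigma^2(p-2)^2}{p+\Delta+3\sqrt p+23}.\tag{3.3}$$

**Theorem 4.** *Suppose that a competitor satisfies $n^{1/2}\delta_n-H(n^{1/2}\hat\theta_n)\to0$ in probability for every $\lambda$, where $H$ is almost everywhere continuous. Then $H(y)=y$ almost everywhere.*

We prove the impossibility statements first.

### An information inequality

Let $\{\delta_n\}$ be a competitor, and put $\beta_n(\lambda)=n^{1/2}(E\delta_n-\theta)$. The projection of $\delta_n-E\delta_n$ on sums of functions of single observations is $n^{-1}\sum I_n(Z_i)$ [Hájek (1968)]. This fact and differentiation of the likelihood give
$$\rho_n(\lambda)\ge\|\beta_n\|^2+E\|I_n(Z)\|^2,\qquad EI_n(Z)Z'=I+\nabla\beta_n .\tag{3.4}$$

The likelihood ratio of $\lambda+v$ to $\lambda$ is $\exp(v'\xi-\|v\|^2/2)$, where $\xi=n^{-1/2}\sum Z_i$. Each derivative of $\lambda+\beta_n(\lambda)$ is therefore the covariance of $n^{1/2}\delta_n$ with a Hermite polynomial in $\xi$, and is at most a constant times $\rho_n(\lambda)^{1/2}$. By (2.6), every subsequence of $\{\beta_n\}$ has a further subsequence converging locally uniformly with all its derivatives. The limit $\beta$ and each of its derivatives are bounded on $\mathbb R^p$.

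For $a>0$ define
$$\omega(v)=\max_{|q|\le\gamma}(2v'q-\|q\|^2),\qquad e(a)=V-2ap+E\omega(aZ).$$
For $|q|\le\gamma$ we have $\|q\|^2\ge2az'q-\omega(az)$. Apply this to $q=I_n(z)$, with $\gamma+o(1)$ in place of $\gamma$, and use (3.4). Along the convergent subsequence,
$$\liminf\rho_n(\lambda)\ge V+\|\beta\|^2+2a\operatorname{div}\beta-e(a).\tag{3.5}$$
Consequently
$$D(\lambda)+\|\beta(\lambda)\|^2+2a\operatorname{div}\beta(\lambda)\le e(a)\qquad(\lambda\in\mathbb R^p,\ a>0).\tag{3.6}$$

The maximum defining $\omega(v)$ is attained at $\Pi(v)$. Substitution gives
$$\begin{aligned}
&e(a_*)=0&&\text{in the Huber case},\\
&e(a)=E(\gamma-a\|Z\|)_+^2\le Ma^{-p}&&\text{for the spatial median},\\
&e(a)=p\int(\gamma-a|z_1|)_+^2\,d\Phi(z)&&\text{for the coordinatewise median}.
\end{aligned}\tag{3.7}$$
Taking $q=\psi(Z)$ shows that $e\ge0$, so $\inf_ae(a)=0$ in every case. By (3.5), $\rho_n(\lambda)\to V$ for every $\lambda$ whenever all subsequential limits $\beta$ vanish.

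**Lemma 1.** *Let $\beta:\mathbb R^p\to\mathbb R^p$ be bounded, with bounded derivatives of all orders, and let $\partial_j\beta_j\le0$ for each $j$. Suppose that $\|\beta\|^2+2a\operatorname{div}\beta\le e(a)$ for all $a>0$, where $e$ is any function with infimum zero. Then $\beta=0$.*

*Proof.* We use induction on $p$. Suppose, say, that $\beta_1(\lambda_0)\ne0$. By monotonicity, $\beta_1$ keeps its sign and stays away from zero on a half-line $\lambda_0+tv$, $t\ge0$, where $v$ is plus or minus the first unit vector. By convexity the averages $T^{-1}\int_0^T\beta(\cdot+tv)\,dt$ satisfy the hypotheses. Along a sequence $T\to\infty$ they converge locally uniformly, with all derivatives, to some $\bar\beta$.

This limit does not depend on the first coordinate, and $\bar\beta_1(\lambda_0)\ne0$. If $p>1$, then $(\bar\beta_2,\dots,\bar\beta_p)$ satisfies the hypotheses in dimension $p-1$ and so vanishes. Thus $\operatorname{div}\bar\beta=0$, which also holds if $p=1$. It follows that $\|\bar\beta\|^2\le\inf e=0$, a contradiction. ∎

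### Proofs of the impossibility statements

*The negative part of Theorem 1.* For the coordinatewise median, (3.4) gives $1+\partial_j\beta_j\le\gamma(2/\pi)^{1/2}=1$. Hence $\beta=0$ by (3.6) and Lemma 1. This also covers the spatial median for $p=1$.

Let $-b(r)$ be the average of $\lambda'\beta(\lambda)/r$ over the sphere $\|\lambda\|=r$. By the divergence theorem, the average of $\operatorname{div}\beta$ over this sphere is $-\dot b-(p-1)b/r$, where a dot denotes a derivative in a scalar variable. The average of $\|\beta\|^2$ is at least $b^2$.

In the Huber case put $F(r)=r^{p-1}b(r)$, so that $F(0+)=0$. By (3.6),
$$2a_*\dot F\ge r^{p-1}\operatorname*{ave}_{\|\lambda\|=r}\|\beta\|^2\ge r^{1-p}F^2 .\tag{3.8}$$
In particular $F$ is nondecreasing. If $F(r_0)>0$, integration gives $2a_*/F(r_0)\ge\int_{r_0}^\infty r^{1-p}dr$, which is impossible for $p\le2$. For such $p$, therefore, $F=0$, and (3.8) gives $\beta=0$. ∎

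*The bound (3.1).* Suppose that $D(\lambda)\ge\kappa_1\|\lambda\|^{-2\alpha}$ for all large $\|\lambda\|$, with $\kappa_1>\kappa$. On the sphere of radius $r$ use (3.6) with $a=a_0r^{1-\alpha}$. In both cases (3.7) gives $e(a)\le Ma_0^{-p}r^{-2\alpha}$. Averaging, and writing $b(r)=r^{-\alpha}t(r)$, we obtain
$$\kappa_1+t^2\le2a_0(r\dot t+Nt)+Ma_0^{-p},$$
that is,
$$2a_0r\dot t\ge(t-a_0N)^2+\kappa_1-\kappa .\tag{3.9}$$
Thus $r\,d(\arctan t)/dr$ exceeds a positive constant for all large $r$. This contradicts the boundedness of $\arctan t$. ∎

For the remaining proofs, let $\mathbb G$ be the centred Gaussian process indexed by the mean-zero functions in $L^2(\Phi)$, with $E\,\mathbb G(f_1)\mathbb G(f_2)=Ef_1(Z)f_2(Z)$. It acts coordinatewise on vector functions.

*Theorem 4.* Put $Y=\lambda+\mathbb G(\psi)$. The bounded risk supplies uniform integrability, so (2.3) gives $\beta(\lambda)=EH(Y)-\lambda$. For bounded scalar $f$ of mean zero it also gives
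$$EI_n(Z)f(Z)=E\Big[(\delta_n-\theta)\sum_if(Z_i)\Big]\to EH(Y)\mathbb G(f)=(I+\nabla\beta)\,E\psi(Z)f(Z).$$
The last equality follows by regressing $\mathbb G(f)$ on $Y$. Hence $I_n$ converges weakly in $L^2(\Phi)$ to $(I+\nabla\beta)\psi$, and (2.6) implies $|(I+\nabla\beta)\psi|\le\gamma$ almost everywhere.

The support of the law of $\psi(Z)$ contains all extreme points of $\{|v|\le\gamma\}$. Therefore $I+\nabla\beta$ has operator norm at most one for $|\cdot|$, and in particular $\partial_j\beta_j\le0$. Lemma 1 gives $\beta=0$. Completeness of the normal location family gives $H(y)=y$ almost everywhere. ∎

### Risk and sensitivity of the proposed estimators

Write $\|U\|_q=(E\|U\|^q)^{1/q}$. The next lemma allows a random field to be evaluated at a point that depends on it.

**Lemma 2.** *Let $U$ be a continuously differentiable random field on $\mathbb R^p$ and $\xi\ge0$ a random variable. Let $v>0$ satisfy $v(y)\le v(\lambda)(1+\|y-\lambda\|)^d$ for some $d\ge0$. Suppose that $\|U(y)\|_q+\|\nabla U(y)\|_q\le C_qv(y)$ and $\|\xi\|_q\le C_q$ for all $y$ and all finite $q$. Then*
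$$\Big\|\sup_{\|y-\lambda\|\le\xi}\|U(y)\|\Big\|_q\le C_q'\,v(\lambda),$$
*where $C_q'$ depends only on $p,q,d$ and the given constants.*

*Proof.* Take $q>p$ and $k\in\mathbb Z^p$. By Morrey's inequality, the supremum of $\|U\|$ over the unit cube centred at $\lambda+k$ has $q$th moment at most $Cv(\lambda)^q(1+\|k\|)^{dq}$. Summing over $k$ shows that $U^*=\sup_y\|U(y)\|(1+\|y-\lambda\|)^{-d-1}$ satisfies $\|U^*\|_q\le Cv(\lambda)$. Now apply the Cauchy-Schwarz inequality to $U^*(1+\xi)^{d+1}$. ∎

Given a rule, let $Y=\lambda+\mathbb G(\zeta)$, and let $W(y)$ be a smooth version of $\mathbb G(\eta_y)$, which exists by (ii). Define
$$\rho(\lambda)=E\|Y+g(Y)+W(Y)-\lambda\|^2,$$
$$J(z)=\{I+\nabla g(Y)+\nabla W(Y)\}\zeta(z)+\eta_Y(z).\tag{3.10}$$

**Lemma 3.** *If $\varepsilon_n\downarrow0$ sufficiently slowly, the estimators (2.8) satisfy*
$$\sup_\lambda|\rho_n(\lambda)-\rho(\lambda)|\to0,\qquad\limsup_n\sup_\lambda\gamma_n^*(\lambda)\le\sup_{\lambda,z}\{E|J(z)|^2\}^{1/2}.$$

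*Proof.* First suppose that $\zeta$ and $\eta$ have bounded derivatives of all orders in $(y,z)$, and use (2.8) without smoothing. In this proof $O(d_n)$ denotes a variable whose $L^q$ norm is at most $C_qd_n$ for every finite $q$, uniformly in $\lambda$.

Replace $Z_1$ by an arbitrary $z$, and let $t(z)$ be the resulting value of $T_n^0-\theta$. Each coordinate of $t(z)$ lies between two adjacent central order statistics of the other $n-1$ errors. The standard moment bounds for central normal order statistics and their spacings give
$$\sup_z\|t(z)\|=O(n^{-1/2}),\qquad\sup_z\|t(z)-t(0)\|=O(n^{-1}).\tag{3.11}$$
Put
$$A(t)=n^{1/2}t+n^{-1/2}\sum_{i\ge2}\zeta(Z_i-t),\qquad B(y,t)=n^{-1/2}\sum_{i\ge2}\eta_y(Z_i-t).$$

Integration by parts in (i) gives $E\nabla\zeta(Z)=I$ and $E\nabla_z\eta_y(Z)=0$. Hence at $t=0$ the quantities $A,\nabla_tA,B,\nabla_tB$ and their $y$-derivatives are $O(1)$, by the moment bounds for sums of bounded centred variables. Second $t$-derivatives are bounded by $Cn^{1/2}$. By (3.11) and Lemma 2, the same quantities remain $O(1)$ after taking suprema over $\|t\|\le\sup_z\|t(z)\|$ and $\|y-\lambda\|\le\xi$, for any $\xi=O(1)$.

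Let $Y^0=\lambda+A(t(0))$. Taylor's formula now gives, with remainders uniform in $z$,
$$Y_n=Y^0+n^{-1/2}\zeta(z)+O(n^{-1})$$
and
$$\begin{aligned}n^{1/2}\delta_n={}&Y^0+g(Y^0)+B(Y^0,t(0))\\&+n^{-1/2}\big[\{I+\nabla g(Y^0)+\nabla_yB(Y^0,t(0))\}\zeta(z)+\eta_{Y^0}(z)\big]+O(n^{-1}).\end{aligned}\tag{3.12}$$
The first line is free of $z$, and the square bracket has $\Phi$-integral zero in $z$. So $S_n(z)$ equals the square bracket plus $O(n^{-1/2})$. Replacing $t(0)$ by $0$ changes the first line and the bracket by $O(n^{-1/2})$. Up to this error, $n^{1/2}(\delta_n-\theta)$ and $S_n(z)$ are the random vectors in (3.10), with $(A(0),B(\cdot,0))$ in place of $(\mathbb G(\zeta),W)$.

Take any sequences $\lambda_n$ and $z_n$. Along a subsequence, $\zeta(z_n)$ converges, and the functions $g(\lambda_n+\cdot)$, $\eta_{\lambda_n+\cdot}(\cdot)$ and $\eta_{\lambda_n+\cdot}(z_n)$ converge locally uniformly with their derivatives. The pairs $(A(0),B(\lambda_n+\cdot,0))$ and $(\mathbb G(\zeta),W(\lambda_n+\cdot))$ then have the same limit law in $\mathbb R^p\times C^1_{\rm loc}$. Indeed, the Lindeberg theorem gives the finite-dimensional limits, and the derivative bounds give tightness. Lemma 2 gives uniform integrability. Thus $\rho_n-\rho\to0$ and $E|S_n(z)|^2-E|J(z)|^2\to0$, uniformly in $\lambda$ and $z$.

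For a general rule and fixed $\varepsilon>0$, the smoothed scores $\zeta^\varepsilon,\eta^\varepsilon$ satisfy (i) and the extra smoothness just used. As $\varepsilon\downarrow0$ they converge to $\zeta,\eta$ in $L^2(\Phi)$, uniformly in $y$ by (iii). So do their $y$-derivatives, by interpolation with the bounds in (ii). Lemma 2 then shows that $Y^\varepsilon$, $W^\varepsilon(Y^\varepsilon)$ and $\nabla W^\varepsilon(Y^\varepsilon)$ converge in $L^2$ to their unsmoothed counterparts, uniformly in $\lambda$.

Hence $\rho^\varepsilon\to\rho$ uniformly. Also $J^\varepsilon=e^\varepsilon P_\varepsilon(J+U_\varepsilon)$, where $\sup_z\|U_\varepsilon(z)\|\to0$ in $L^2$, uniformly in $\lambda$. Since $P_\varepsilon$ is an average over $z$, Minkowski's inequality gives
$$\sup_{\lambda,z}\{E|J^\varepsilon(z)|^2\}^{1/2}\le\sup_{\lambda,z}\{E|J(z)|^2\}^{1/2}+o(1).$$
A diagonal choice of $\varepsilon_n$ completes the proof. ∎

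It remains to bound $\rho$, and to check that $E|J(z)|^2\le\gamma^2$, for each of the three rules.

### Rule I: the positive statements in case (a)

Conditions (i)–(iii) are immediate, and
$$J(z)=\psi(z)+\nabla g(Y)\zeta(z).$$
Outside the support of $\zeta$ we have $J=\psi$. On the support, $|\psi|\le\gamma/2$, and the eigenvalues of $\nabla g$ are at most $a_*(p-2)/R^2$ in absolute value. For large $R$, therefore, $|J(z)|\le\gamma$ for all $z$ and all values of $Y$.

The limiting error is $\mathbb G(\psi)+g(Y)$. Since $\psi(z)=a_*z$ on the support of $\zeta$, we have $E\psi(Z)\zeta(Z)'=a_*I$. Gaussian integration by parts [Stein (1981)] and Jensen's inequality give
$$V-\rho(\lambda)=-E\{2a_*\operatorname{div}g(Y)+\|g(Y)\|^2\}\ge E\frac{a_*^2(p-2)^2}{\ell(Y)^2}\ge\frac{\kappa}{R^2+E\|\zeta(Z)\|^2+\|\lambda\|^2}.$$
By Lemma 3, this proves Theorem 1(a), and (3.2) with $\kappa'=\kappa$. ∎

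### Rule II: proof of Theorem 3

For $u$ uniform on the unit sphere and $K$ symmetric and traceless,
$$Euu'=I/p,\qquad E(u'Ku)uu'=\frac{2K}{p(p+2)}.\tag{3.13}$$
These identities give
$$E\eta_y(Z)Z'=E\eta_y(Z)\psi(Z)'=0,\qquad E\|\eta_y(Z)\|^2=2\sigma^2\|K\|^2/p .\tag{3.14}$$
The $\eta_y$ form a bounded subset of a finite-dimensional space, and (i)–(iii) hold. By (3.14), the whole field $W$ is independent of $Y$.

Put $d=\{(x-p_0)^2+4p_0\}^{1/2}\ge2\sqrt{p_0}$. Then $0<\dot m<1$, $\ddot m=2p_0/d^3$, $m\le p_0+d$, and
$$\max(x,p_0)\le m\le\max(x,p_0)+\sqrt{p_0}.\tag{3.15}$$
Since $p_0\ge21$,
$$\ddot m\sqrt m+\frac3{\sqrt m}\le\Big(\frac1{16}+\frac1{8\sqrt{p_0}}\Big)^{1/2}+\frac3{\sqrt{p_0}}<1 .\tag{3.16}$$

Write $f=2w\dot m/m$. Then $\nabla g=-wI+fyy'/\sigma^2$ and $0\le fx\le2w$. Since $w<1$, it follows that
$$0\le1+\frac{\operatorname{div}g}p\le1-\frac{p-2}pw,\qquad\|K\|\le2w,\qquad\|Ku-(u'Ku)u\|\le w .\tag{3.17}$$
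Moreover $|\dot f|\le2w(\ddot m/m+2/m^2)$. By (3.15) and (3.16), the derivative of $K$ along a unit vector has norm at most
$$\sigma^{-1}(2|\dot f|x^{3/2}+2fx^{1/2})\le4w/\sigma .\tag{3.18}$$

The correction $\eta$ was chosen so that
$$(I+\nabla g)\psi+\eta_y=\|\psi\|\Big[\Big(1+\frac{\operatorname{div}g}p\Big)u+\frac{p+2}p\{Ku-(u'Ku)u\}\Big],$$
and the two terms in the bracket are orthogonal. Given $Y$, the remaining term $\nabla W(Y)\psi(z)$ of $J(z)$ is centred. By (3.14) and (3.18), its second moment is at most $32w^2\gamma^2/p$. Hence
$$\begin{aligned}\gamma^{-2}E(\|J(z)\|^2\mid Y)&\le\Big(1-\frac{p-2}pw\Big)^2+\Big(\frac{p+2}p\Big)^2w^2+\frac{32w^2}p\\&=1-\frac{2w}p\Big\{p-2-w\Big(p+16+\frac4p\Big)\Big\}\le1,\end{aligned}$$
because $w\le(p-2)/(p+18)$.

For the risk, note that $\|g\|^2\le\sigma^2(p-2)w$. Integration by parts, (3.14) and (3.17) give
$$V-\rho(\lambda)\ge\sigma^2E\{(p-2)w-8w^2/p\}\ge\sigma^2(p-2)^2\Big(1-\frac8{pp_0}\Big)E\frac1{m(x)},$$
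where now $x=\|Y\|^2/\sigma^2$ has the law $\chi_p^2(\Delta)$. This law is stochastically larger than $\chi^2_p$, so $E(p_0-x)_+\le18+\sqrt{2p}$. By (3.15), $Em(x)\le p+\Delta+3\sqrt p+23$. Jensen's inequality and Lemma 3 give (3.3). ∎

### Rule III: the positive statements in case (b)

Put
$$M_1=(2\pi)^{-p/2}\int\{\gamma\|z\|-z'h(z)\}\,dz,\qquad M_2=(2\pi)^{-p/2}\int\{\gamma^2-\|h(z)\|^2\}\,dz .$$
For $h=\Pi$, polar integration gives $M_1=pM/2$ and $M_2=(p+1)M$. If also $c=a_0N$, then $M_1a_0^{-p-1}=cN$ and $M_2a_0^{-p}-c^2=\kappa$. Increasing $c$ slightly and rounding the corner of $\Pi$, we fix $c$ and a smooth $h$ with
$$M_1a_0^{-p-1}<cN,\qquad M_2a_0^{-p}-c^2>\kappa' .\tag{3.19}$$
From now on, constants do not depend on $y$, $z$, $\lambda$ or large $R$, and $o(1)$ refers to $R\to\infty$.

Let $d(a)=p-E[Z'h(aZ)]$. Since $\gamma E\|Z\|=p$ and $V=\gamma^2$, a change of scale gives, as $a\to\infty$,
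$$0\le d(a)\le M_1a^{-p-1},\qquad E\|h(aZ)\|^2=V-\{M_2+o(1)\}a^{-p}.\tag{3.20}$$
It also gives $(a\partial_a)^kd(a)=O(a^{-p-1})$ for each $k$. Now
$$(1-\alpha)(p+1)=1+\alpha,\qquad(1-\alpha)p=2\alpha,\qquad cN\ell^{-1-\alpha}\le-\operatorname{div}g\le cp\,\ell^{-1-\alpha}.$$
By (2.14), $s=(-\operatorname{div}g-d)/(p-d)$. The first inequality in (3.19) therefore yields, for some $c_1>0$,
$$c_1\ell^{-1-\alpha}\le s\le C\ell^{-1-\alpha}.\tag{3.21}$$

By (2.14) and (3.13), $E\varphi_y(Z)Z'=I+\nabla g(y)$, which is condition (i). Derivatives of order $k$ of $s$, $K$ and $\nabla g$ are $O(\ell^{-1-\alpha-k})$. Outside a bounded set $h$ is homogeneous of degree zero. Hence, for $k\ge1$, the $y$-derivatives of order $k$ of $h(a(y)z)$ are $O(\ell^{-k})$ and vanish unless $\|z\|\le C/a(y)$. That set has probability $O(\ell^{-2\alpha})$. Thus (ii) holds, and
$$\sup_z\|\nabla_y\varphi_y(z)\|\le C\ell^{-1},\qquad\|\partial_y^k\eta_y(Z)\|_2\le C_k\ell^{-\alpha-k}\quad(k\ge1).\tag{3.22}$$
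Condition (iii) holds because $h(a\,\cdot)$ is continuous in $a$ as an element of $L^2(\Phi)$ and converges as $a\to\infty$.

The two terms of $\varphi_y(z)$ are orthogonal, and the second is $O(\ell^{-1-\alpha})$. For large $R$, (3.20) and (3.21) give, for some $c_2>0$,
$$\sup_z\|\varphi_y(z)\|^2\le\gamma^2-c_2\ell^{-1-\alpha},\qquad E\|\varphi_y(Z)\|^2\le V-\{M_2a_0^{-p}+o(1)\}\ell^{-2\alpha}.\tag{3.23}$$

Write $L=\ell(\lambda)$. Both $\ell(y)/L$ and its reciprocal are at most $1+\|y-\lambda\|$. The mean value theorem, (3.22) and Lemma 2 now give
$$\|g(Y)-g(\lambda)\|_2+\|W(Y)-W(\lambda)\|_2+\|\nabla W(Y)\|_2\le CL^{-1-\alpha},$$
$$\|\nabla W(Y)-\nabla W(\lambda)\|_2\le CL^{-2-\alpha},\qquad\|\varphi_Y(z)-\varphi_\lambda(z)\|_2\le CL^{-1}.\tag{3.24}$$

Consider the sensitivity first. Here $J(z)=\varphi_Y(z)+\nabla W(Y)\zeta(z)$. Since $E\nabla W(\lambda)=0$, (3.24) shows that the cross term in $E\|J(z)\|^2$ is $O(L^{-2-\alpha})$. By (3.23), for some $c_3>0$,
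$$E\|J(z)\|^2\le\gamma^2-c_3L^{-1-\alpha}+CL^{-2-\alpha}.$$
As $L\ge R$, this is at most $\gamma^2$ for all $\lambda$ and $z$ when $R$ is large.

For the risk, note that $\mathbb G(\zeta)+W(\lambda)=\mathbb G(\varphi_\lambda)-\nabla g(\lambda)\mathbb G(\zeta)$. By (3.24), the limiting error differs from $g(\lambda)+\mathbb G(\varphi_\lambda)$ by $O(L^{-1-\alpha})$ in $L^2$. Using $\|g(\lambda)\|\le cL^{-\alpha}$ and (3.23), we find
$$\rho(\lambda)\le V-\{M_2a_0^{-p}-c^2+o(1)\}L^{-2\alpha}+CL^{-1-\alpha}.$$
Because $\alpha<1$, the second inequality in (3.19) makes this at most $V-\kappa'L^{-2\alpha}$ for large $R$. Lemma 3 gives (3.2) and Theorem 1(b). This completes the proofs of Theorems 1 and 2. ∎

## 4. SOME GENERAL REMARKS

Under (1.1) and local alternatives, the test statistic of Saleh and Sen (1984) equals $n\|\hat\theta_n\|^2/\sigma^2+o_P(1)$. Theorem 4 therefore applies to their preliminary test and shrinkage estimators, and neither is a competitor. Far from the pivot, the gain of their shrinkage rule with its best constant is asymptotic to $\sigma^4(p-2)^2/\|\lambda\|^2$. In the Huber case,
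$$p\sigma^2=E\|\psi(Z)\|^2<a_*E[Z'\psi(Z)]=pa_* .$$
So Rule I preserves the sensitivity and also has the larger gain at large $\|\lambda\|$. For coordinatewise clipping at $1.345$, the ratio $a_*^2/\sigma^4$ is about $1.34$.

Inequality (3.6) explains the three critical dimensions. A bias with divergence $-d$ can reduce the variance by at most $\inf_a\{2ad+e(a)\}$. In the Huber case this is at most linear in $d$, as it is without a sensitivity bound. For the spatial median it has order $d^{p/(p+1)}$ for small $d$, which is large enough to produce a Stein effect in the plane. There $\alpha=1/2$ and $\kappa=4/(\pi\sqrt3)$, so the best gain decays like $0.735/\|\lambda\|$. For the coordinatewise median, each term of the divergence must be nonpositive separately, and Lemma 1 excludes any gain.

Rules I and III are designed for the behaviour at infinity. Since $R$ is large, their gains near the pivot may be small. Rule II serves that region. By (3.3) its gain is at least $\{1-O(p^{-1/2})\}Vp/(p+\Delta)$, uniformly in $\lambda$ and $\gamma$, and $Vp/(p+\Delta)$ is the James-Stein gain to first order in $p$. Here $n\to\infty$ first and then $p\to\infty$. On every sample, all three estimators stay within a fixed distance of $T_n^0$, so they share its breakdown point.

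The results are asymptotic and concern the normal model with known covariance matrix. We have not given a rate for $\varepsilon_n$. Smoothing is used partly because the sensitivity curve of the ordinary median does not converge to its influence function [Croux (1998)]. The criterion is Hampel's, namely risk at the model subject to a bound on sensitivity, and no claim is made about maximum risk over contamination neighbourhoods. Finally, the limiting sensitivity curve of Rule I obeys the bound $\gamma$ surely, whereas for Rules II and III the bound is proved in root mean square at each $z$. We do not know the critical dimension of the spatial median under an almost sure bound.
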